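\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\herm}{^{\mathsf H}}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{A Nearly Quadratic Structure Preserving Algorithm for Sparse Definite
Bethe--Salpeter Eigenvalue Problems with Bounded Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Computing all excitons of a system with \(n_e\) electrons means diagonalizing
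a Bethe--Salpeter Hamiltonian of order \(2n\), where \(n\sim n_e^2\), at a
conventional cost of \(O(n_e^6)\).
We consider definite Hamiltonians of norm at most one that can be applied to a
vector in \(m\geq n\) operations.
If the spectral density is bounded at resolution \(n^{-1/2}\), a randomized
structure preserving algorithm computes all eigenvalues and all left and right
eigenvectors in \(\Ot(mn)\) bit operations.
The dependence on the accuracy and on the condition number is polylogarithmic,
and neither eigenvalue gaps nor fast matrix multiplication are needed.
For \(m=O(n)\) the cost matches the size of the output up to logarithmic
factors.
We prove density bounds of the required kind in two settings.
If the interaction kernel is fixed and the single-particle energies contain
independent random terms with probability densities at most \(1/\sigma\), the
cost is \(\Ot(mn/\sigma)\) with high probability.
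This is \(\Ot(n_e^4/\sigma)\) in a basis of localized orbitals.
For a lattice model of a two-dimensional crystal with a Coulomb tail and at
most logarithmic van Hove singularities, the cost is \(\Ot(n^2)\).
With no assumption on the spectral density, structured backward error
\(\delta\) is attained at cost \(\Ot(mn/\delta)\).

\medskip

\textbf{Keywords:}
Bethe--Salpeter equation,
structure preserving algorithms,
filter diagonalization,
spectral density,
bit complexity
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Light absorbed by a molecule or a solid creates excitons, which are correlated
states of an electron and a hole.
Many-body perturbation theory obtains their energies and wave functions from
the Bethe--Salpeter equation.
After discretization, this equation becomes the eigenvalue problem for
\begin{equation}
\label{eq:H}
H=\Sigma\Omega,\qquad
\Sigma=\begin{bmatrix} I_n & 0 \\ 0 & -I_n \end{bmatrix},\qquad
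\Omega=\begin{bmatrix} A & B \\ \conj B & \conj A \end{bmatrix},
\end{equation}
where \(A=A\herm\) and \(B=B\trans\) are complex \(n\times n\) matrices.
We call \(H\) a \emph{Bethe--Salpeter Hamiltonian}, and say that it is
\emph{definite} if \(\Omega\succ0\).
This is the usual situation in applications, and the eigenvalues then form
real pairs \(\pm\lambda_1\), \(\dotsc\), \(\pm\lambda_n\) with
\(\lambda_j>0\).
The rows of \(A\) are indexed by the pairs \((v,c)\) formed from \(n_v\)
occupied and \(n_c\) unoccupied orbitals.
Thus \(n=n_vn_c\) grows like the square of the number of electrons \(n_e\).

Shao, da Jornada, Yang, Deslippe, and Louie~\cite{SJYDL2016} stress that
\emph{all} eigenpairs are often wanted, both to resolve the spectrum finely
and to identify individual excited states.
Their structure preserving algorithms deliver these in \(O(n^3)=O(n_e^6)\)
operations.
Later dense solvers~\cite{BNP2022,KM2026,PMVDB2019} improve the practical
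performance and keep the cubic cost.
Fast matrix multiplication with exponent \(\omega\) lowers the cost of dense
diagonalization to \(\Ot(n^\omega)\)~\cite{BGKS2019,Shah2024}, where \(\Ot\)
hides logarithmic factors.
Even the recently announced bound \(9/4\) on the exponent~\cite{OpenAI2026}
leaves this polynomially larger than the output.

On the other hand, a physical Hamiltonian can be applied to a vector in far
fewer than \(n^2\) operations.
Denote the cost of one product by \(m\).
Then \(m=O(n_e^3)\) with product bases or density
fitting~\cite{Hu2018,Ljungberg2015}, \(m=O(n_e^2)=O(n)\) with strictly
localized orbitals, and \(m=\Ot(n)\) for a crystal with a fixed unit
cell~\cite{Henneke2019}.
Iterative methods use such products to compute a few
eigenpairs~\cite{Fuchs2008,SS2026} or a broadened absorption
spectrum~\cite{Lanczos2016}.
We ask whether the \emph{entire} eigendecomposition can be obtained for about
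\(mn\) operations, the price of writing down \(H\) column by column.

We show that it can, provided that the spectral density is not too large.
Scale \(H\) so that \(\|H\|\leq1\).
We call a definite \(H\) \emph{\((r,\eta)\)-regular} if no closed interval of
length \(\eta\) contains more than \(r\) of the numbers \(\lambda_1\),
\(\dotsc\), \(\lambda_n\).
The ratio \(r/(n\eta)\) then bounds the spectral density at resolution
\(\eta\).
Our main result, Theorem~\ref{thm:main}, is a randomized structure preserving
algorithm that diagonalizes such an \(H\) in
\begin{equation}
\label{eq:cost-intro}
\Ot\Bigl(\frac r\eta\,(m+r^2)\Bigr)
\end{equation}
bit operations, using conventional matrix multiplication.
The accuracy and the condition number of \(\Omega\) enter only through
logarithms.
If the density is bounded at resolution \(\eta=n^{-1/2}\),
then~\eqref{eq:cost-intro} is \(\Ot(mn)\).
Below that resolution the eigenvalues may cluster or coincide in any way.

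The resolution \(n^{-1/2}\) suits the electron--hole problem exactly.
One single-particle energy enters about \(\sqrt n\) diagonal entries of \(A\).
We prove that independent randomness in these energies leaves only
\(\Ot(\sqrt n)\) eigenvalues in each interval of length about \(n^{-1/2}\),
for any fixed interaction kernel.
The same count arises without randomness in a lattice model of a
two-dimensional crystal, where \(\sqrt n\) is the length of the boundary.
Table~\ref{tab:cost} lists the consequences.

\begin{table}[!tb]
\centering
\caption{Bit operations for all eigenpairs of a definite problem, up to
logarithmic factors.
Here \(\omega=3\) for conventional matrix multiplication, and \(1/\sigma\)
bounds the probability densities of the random energies.
The precise assumptions are in Section~\ref{sec:models}.}
\label{tab:cost}
\begin{tabular}{lcc}
\hline
& dense solvers & this paper \\
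\hline
random energies, localized orbitals & \(n_e^{2\omega}\) & \(n_e^4/\sigma\) \\
random energies, density fitting & \(n_e^{2\omega}\)
& \(n_e^{2+\omega}/\sigma\) \\
two-dimensional crystal model & \(n^\omega\) & \(n^2\) \\
three-dimensional crystal model & \(n^\omega\)
& \(n^2+n^{(2\omega+1)/3}\) \\
arbitrary spectrum, backward error \(\delta\) & \(n^\omega\)
& \(mn/\delta\) \\
\hline
\end{tabular}
\end{table}

The closest earlier methods are spectrum slicing~\cite{EVSL2019} and, above
all, the filter diagonalization of Wall and Neuhauser~\cite{WN1995} and of
Mandelshtam and Taylor~\cite{MT1997}; see also the spectrum sweeping method of
Lin~\cite{Lin2017}.
From filter diagonalization we take the idea that one Chebyshev recurrence
serves all slices of the spectrum, and that the small projected problems can
be assembled from its moments.
With \(r\) eigenvalues per slice, however, forming the eigenvectors from the
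filtered vectors costs \(n^2r\) operations.
This is nearly quadratic only when the spectrum is regular almost down to the
level spacing, and it is \(n^{5/2}\) when \(r=\sqrt n\).
We replace \(n^2r\) by \(nr^2\).
A sparse starting block lets us form \emph{sums} of eigenvectors from many
slices at once, and one more Chebyshev recurrence separates the summands.
We know of no precedent for this step.
Sparse starting blocks themselves come from block Krylov solvers for linear
systems~\cite{EGGSV2006,Nie2021,PV2020}.
For comparison, Kelner~\cite{Kelner2026} recently obtained the bound
\(\Ot(mn)\) for solving \emph{one} linear system with \(m\) nonzero entries,
with no assumption on the spectral density.

Our results have two main restrictions.
We do not treat indefinite \(\Omega\), and for an arbitrary spectrum our cost
is linear, not logarithmic, in the reciprocal of the backward error.

Section~\ref{sec:properties} proves the density bounds.
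Section~\ref{sec:algorithms} presents the algorithm and its analysis, and
Section~\ref{sec:models} combines the two.

\section{Properties of the Bethe--Salpeter spectrum}
\label{sec:properties}
Throughout, \(n\geq2\), the symbol \(\|\cdot\|\) denotes the spectral norm,
and eigenvalues are counted with multiplicity.

\subsection{Relation to Hermitian eigenvalue counts}
\label{subsec:counts}
Let \(H\) be definite and \(\Lambda=\diag\set{\lambda_1,\dotsc,\lambda_n}\).
By~\cite[Theorem~3]{SJYDL2016}, there is a matrix \(X\) such that
\begin{equation}
\label{eq:structure}
X=\begin{bmatrix} X_1 & \conj X_2 \\ X_2 & \conj X_1 \end{bmatrix},
\qquad HX=X\diag\set{\Lambda,-\Lambda},
\qquad X\herm\Sigma X=\Sigma.
\end{equation}
The left eigenvectors are the columns of \(\Sigma X\Sigma\).
Hence \(\Lambda\) and the first \(n\) columns of \(X\), which we denote by
\(X_+\), determine the whole eigendecomposition.

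Although \(X\) can be ill conditioned, the eigenvalues of \(H\) can be counted
by means of a Hermitian matrix with no loss from the condition number.

\begin{lemma}
\label{lem:count}
Let \(H\) be definite and \(\lambda\geq\beta>0\).
The number of eigenvalues of \(H\) in \([\lambda-\beta,\lambda+\beta]\) is at
most the number of eigenvalues of \(\Omega-\lambda\Sigma\) in
\([-\beta,\beta]\).
\end{lemma}
\begin{proof}
By~\eqref{eq:structure},
\(X\herm(\Omega-t\Sigma)X=\diag\set{\Lambda-tI,\Lambda+tI}\).
Thus, for \(t\geq0\), the matrix \(\Omega-t\Sigma\) has
\(\#\set{j:\lambda_j\leq t}\) nonpositive eigenvalues and
\(\#\set{j:\lambda_j<t}\) negative ones.
Let \(\mu_i\) be the eigenvalues of \(\Omega-\lambda\Sigma\).
The inequalities
\[
\Omega-(\lambda+\beta)\Sigma\succeq(\Omega-\lambda\Sigma)-\beta I,
\qquad
\Omega-(\lambda-\beta)\Sigma\preceq(\Omega-\lambda\Sigma)+\beta I
\]
give
\[
\#\set{j:\lambda_j\leq\lambda+\beta}\leq\#\set{i:\mu_i\leq\beta},
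\qquad
\#\set{j:\lambda_j<\lambda-\beta}\geq\#\set{i:\mu_i<-\beta}.
\]
Subtracting proves the claim.
\end{proof}

We shall also use a standard consequence of interlacing.
A Hermitian perturbation of rank \(q\) changes the number of eigenvalues of a
Hermitian matrix in any interval by at most \(q\).

\subsection{Random single-particle energies}
\label{subsec:random}
Partition \(\set{1,\dotsc,n}\) into groups of size at most \(b\leq n\), and
let \(P_c\) be the coordinate projector of group \(c\).
We consider
\begin{equation}
\label{eq:random}
A=A_0+\sum_c\xi_cP_c,
\end{equation}
where \(A_0\) and \(B\) are arbitrary but fixed, and the \(\xi_c\) are
independent real random variables whose probability densities are at most
\(1/\sigma\), with \(0<\sigma\leq1\).

In the main example, group \(c\) consists of the pairs \((v,c)\) that share
the unoccupied orbital \(c\).
Then \(\xi_c\) is a shift of the energy of that orbital, and \(b=n_v\).
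If \(n_v>n_c\), we shift the occupied orbitals instead.
In either case \(b\leq\sqrt n\).

We need the following well-known spectral averaging bound, for which we
include a short proof.
Write \(E_J(K)\) for the spectral projector of a Hermitian matrix \(K\)
associated with an interval \(J\).

\begin{lemma}
\label{lem:averaging}
If \(\Pi\) is an orthogonal projector, then
\(\int_{\mathbb R}\tr\bigl(\Pi E_J(K+x\Pi)\bigr)\,\mathrm dx
\leq|J|\rank\Pi\).
\end{lemma}
\begin{proof}
Choose eigenvalues \(\mu_i(x)\) and orthonormal eigenvectors \(u_i(x)\) of
\(K+x\Pi\) that are analytic in \(x\).
Since \(\mu_i'=u_i\herm\Pi u_i\geq0\), the integral equals
\(\sum_i|J\cap\mu_i(\mathbb R)|\).
If \(y\) is not an eigenvalue of \(K\), then
\(\prod_i(\mu_i(x)-y)=\det(K+x\Pi-yI)\) is a nonzero polynomial in \(x\) of
degree at most \(\rank\Pi\).
Hence at most \(\rank\Pi\) of the sets \(\mu_i(\mathbb R)\) contain \(y\).
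Integrate over \(y\in J\).
\end{proof}

The next theorem is an estimate of Wegner type~\cite{Wegner1981} that holds
with high probability.
Its resampling argument is due to Combes, Germinet, and Klein~\cite{CGK2009},
and was applied to perturbations of higher rank in~\cite{HK2015}.
Lemma~\ref{lem:count} carries it over to the non-Hermitian matrix \(H\).

\begin{theorem}
\label{thm:wegner}
In the model~\eqref{eq:random}, the following holds with probability at least
\(1-1/n\).
If \(0\prec\Omega\preceq I\), then \(H\) is \((r,\eta)\)-regular with
\[
\eta=\frac{\sigma b}{n},\qquad r=4b\log\frac{12n^2}{\sigma}.
\]
\end{theorem}
\begin{proof}
The projectors \(\Pi_c=\diag\set{P_c,P_c}\) have rank at most \(2b\) and sum
to \(I_{2n}\), and \(\Omega\) is a fixed matrix plus \(\sum_c\xi_c\Pi_c\).
Fix \(\lambda\), and set \(J=[-\eta/2,\eta/2]\),
\(E=E_J(\Omega-\lambda\Sigma)\), and \(\mathcal N=\tr E\).
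Let \(\mathcal N_c\) be the same count after \(\xi_c\) has been replaced by an
independent copy.
Then \(\mathcal N_c\) has the distribution of \(\mathcal N\), does not depend
on \(\xi_c\), and satisfies \(\mathcal N\leq\mathcal N_c+2b\).

Put \(\phi(t)=\EE\,e^{t\mathcal N}\).
For \(t\geq0\), we integrate first over \(\xi_c\) and use
Lemma~\ref{lem:averaging} to obtain
\[
\phi'(t)=\sum_c\EE\bigl[\tr(\Pi_cE)\,e^{t\mathcal N}\bigr]
\leq e^{2bt}\sum_c\EE\bigl[\tr(\Pi_cE)\,e^{t\mathcal N_c}\bigr]
\leq e^{2bt}\,\frac{2n\eta}{\sigma}\,\phi(t)
=2b\,e^{2bt}\phi(t).
\]
Hence \(\phi(1/(2b))\leq e^{e-1}<6\).
By Markov's inequality, \(\mathcal N>r/2\) has probability at most
\(6e^{-r/(4b)}=\sigma/(2n^2)\).

Cover \([0,1]\) by \(\lceil1/\eta\rceil\leq2n/\sigma\) intervals
\([j\eta,(j+1)\eta]\), and let \(\lambda\) run over their midpoints.
With probability at least \(1-1/n\), all the resulting counts are at most
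\(r/2\).
If \(0\prec\Omega\preceq I\), all \(\lambda_j\) lie in \([0,1]\), and by
Lemma~\ref{lem:count} each of these intervals contains at most \(r/2\) of
them.
The part of any interval of length \(\eta\) that lies in \([0,1]\) is covered
by two of these intervals.
\end{proof}

\subsection{Crystals}
\label{subsec:crystal}
In a crystal the total momentum of the pair is conserved, and an exciton is a
function of the separation between the electron and the hole.
Sampling the Brillouin zone on a grid with \(N^D\) points places this
separation on the torus \((\mathbb Z/N\mathbb Z)^D\).
We take \(D\in\set{2,3}\) and \(N\) a power of two, and allow \(n_0\) unknowns
per site, so that \(n=n_0N^D\).
We write \(|x|\) for the distance of a site \(x\) from the origin in the
maximum norm.
Our \emph{crystal model} consists of the following assumptions, in which
\(n_0\), \(R_0\), and \(C_0\) do not depend on \(N\).
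\begin{enumerate}
\item[(C1)] \(A=A_0+A_1\), where \(A_0\) is Hermitian and translation
invariant, with coefficients that do not depend on \(N\).
The matrices \(A_0\), \(A_1\), and \(B\) couple only sites at distance at most
\(R_0\).
\item[(C2)] The \((x,y)\) blocks of \(A_1\) and \(B\) have norm at most
\(C_0/(1+|x|)\).
\item[(C3)] Let \(e_1(k)\leq\dotsb\leq e_{n_0}(k)\) be the eigenvalues of the
Fourier symbol of \(A_0\).
For every \(j\) and every interval \(J\), the set
\(\set{k\in[0,2\pi)^D:e_j(k)\in J}\) has measure at most
\(C_0|J|\log(2+1/|J|)\).
\end{enumerate}
Condition (C2) admits the Coulomb attraction between the electron and the
hole.
Condition (C3) concerns only the noninteracting joint density of states.
It admits logarithmic van Hove singularities and excludes flat bands.

\begin{theorem}
\label{thm:crystal}
A definite \(H\) satisfying \textup{(C1)--(C3)} is \((r,1/N)\)-regular with
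\(r=O(N^{D-1}\log N)\).
The implied constant depends on the model but not on \(N\).
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, it is enough to bound the number of eigenvalues of
\(\Omega-\lambda\Sigma\) in \([-1/N,1/N]\), uniformly in \(\lambda\).
Identify the torus with the integer points of \([-N/2,N/2)^D\).
Fix a power of two \(R_1>2R_0\); we may assume \(N\geq4R_1\).
For each power of two \(R\) with \(R_1\leq R\leq N/4\), split the shell
\([-2R,2R)^D\setminus[-R,R)^D\) into \(4^D-2^D\) cubes of side \(R\).
The remaining core has \(O(1)\) sites.

Delete all couplings between different pieces.
Then add the couplings that make \(A_0\) and \(\conj A_0\) periodic on each
cube.
These changes involve only sites within distance \(R_0\) of the boundary of a
piece.
Their total rank is therefore \(O(\sum_RR^{D-1})=O(N^{D-1})\).

On a cube of side \(R\), the contribution of \(A_1\) and \(B\) has norm
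\(O(1/R)\) by (C1) and (C2).
Without this contribution, the eigenvalues on the cube are
\(e_j(k)\pm\lambda\), where \(k\) runs over a grid of spacing \(2\pi/R\).
By Weyl's inequality, it remains to count the grid points with
\(|e_j(k)\pm\lambda|=O(1/R)\).
Each \(e_j\) is Lipschitz continuous, so the same bound, with a larger
constant, holds on the whole grid cell of such a point.
By (C3) there are \(O(R^{D-1}\log R)\) such cells.
Summing over the cubes completes the proof.
\end{proof}

\section{Algorithms and implementations}
\label{sec:algorithms}
In this section \(\gamma I\preceq\Omega\preceq I\) for a known \(\gamma>0\),
and \(H\) is \((r,\eta)\)-regular for a known integer \(r\leq n\) and a known
\(\eta\leq1\).
We access \(\Omega\) only through products with vectors.
We say that a product has \emph{cost} \(m\geq n\) if, for each
\(p\geq\log_2n\) and each vector \(x\) with \(\|x\|\leq1\) and \(O(p)\)-bit
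entries, \(\Omega x\) can be computed with error at most \(2^{-p}\) in
\(m\,p^{O(1)}\) bit operations.

The goal is the following.
A positive diagonal \(n\times n\) matrix \(\hat\Lambda\) and a matrix
\(\hat X_+\in\mathbb C^{2n\times n}\) form a \emph{structured
\(\varepsilon\)-diagonalization} of \(H\) if there are a definite
Bethe--Salpeter Hamiltonian \(\tilde H\) and a matrix \(\tilde X_+\) with
\begin{equation}
\label{eq:goal}
\tilde H\tilde X_+=\tilde X_+\hat\Lambda,\qquad
\tilde X_+\herm\Sigma\tilde X_+=I_n,\qquad
\|\tilde H-H\|\leq\varepsilon,\qquad
\|\hat X_+-\tilde X_+\|\leq\varepsilon,
\end{equation}
and if the sorted entries of \(\hat\Lambda\) and \(\Lambda\) differ by at most
\(\varepsilon\).
The negative eigenvalues and the remaining right and left eigenvectors are
then read off from~\eqref{eq:structure}, so that all pairings hold exactly.

Given \(0<\varepsilon\leq1\), we set
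\begin{equation}
\label{eq:parameters}
\kappa=\Bigl(\frac{60n}{\gamma\eta\varepsilon}\Bigr)^2,\qquad
\nu=c_1\kappa^{-6},\qquad \tau=c_2\nu^3/\kappa,
\end{equation}
where \(c_1\), \(c_2>0\) are sufficiently small absolute constants.
In error bounds, \(O(x)\) stands for a number or matrix of norm at most an
absolute constant times \(x\), and that constant does not depend on \(c_1\) or
\(c_2\).
The symbol \(\Ot\) hides a fixed power of \(\log\kappa\).
We let \(\omega\) be \(3\), or any smaller number that exceeds the exponent of
matrix multiplication.

We use two published results.

\begin{lemma}[\cite{Cohen2016}]
\label{lem:embedding}
One can draw, in \(\Ot(n)\) time, a random \(2n\times s\) matrix \(G\) with
\(s=O(r\log\kappa)\), with entries in \(\set{0,\pm1}\), and with
\(O(\log\kappa)\) nonzero entries per row, that has the following property.
For each fixed subspace \(\mathcal V\subset\mathbb C^{2n}\) of dimension at
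most \(2r\), with probability at least \(1-1/\kappa\) we have
\(\|G\trans x\|\geq\|x\|/2\) for all \(x\in\mathcal V\).
\end{lemma}

This is the lower bound for a sparse subspace embedding, whose entries we have
scaled up to \(\pm1\).
The result in~\cite{Cohen2016} is for real subspaces.
We apply it to the span of the real and imaginary parts of the vectors in
\(\mathcal V\).
Note that \(\|G\|^2=O(n\log\kappa)=O(\kappa)\).

\begin{lemma}[\cite{Shah2024}]
\label{lem:dense}
Given a Hermitian \(s\times s\) matrix \(S\) and \(0<\beta<1/2\), a randomized
algorithm uses \(s^\omega\log^{O(1)}(s/\beta)\) bit operations and returns,
with probability at least \(1/2\), a real diagonal \(\Delta\) and a matrix
\(V\) with \(\|V\herm V-I\|\leq\beta\) and
\(\|S-V\Delta V\herm\|\leq\beta\|S\|\).
\end{lemma}

Both inequalities can be tested by matrix multiplication.
Repeating the call \(O(\log\kappa)\) times therefore reduces the failure
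probability to \(\kappa^{-2}\).

The analysis, but not the algorithm, makes use of the Hermitian matrix
\begin{equation}
\label{eq:M}
M=\Omega^{1/2}\Sigma\Omega^{1/2}=\Omega^{1/2}H\Omega^{-1/2}.
\end{equation}
Its eigenvalues are \(\pm\lambda_j\).
Since \(\|H\|\leq1\) and \(\|H^{-1}\|\leq1/\gamma\), we have
\(\gamma\leq\lambda_j\leq1\).

\subsection{Slices and filters}
\label{subsec:filters}
Write \(x\in[-1,1]\) as \(x=2\cos\theta\), and call
\(\theta\in[\pi/3,2\pi/3]\) the \emph{angle} of \(x\).
Let \(P\) be the smallest power of two with \(P\geq16\pi/\eta\), and put
\[
h=\frac{2\pi}{P},\qquad L=\frac P8,\qquad
\theta_\ell=\frac\pi2-\ell h\quad(0\leq\ell\leq L).
\]
Then \(\eta/16<h\leq\eta/8\) and \(L<13/\eta\).
Set \(t_0=0\).
For \(1\leq\ell\leq L\), draw \(t_\ell\) uniformly from the interval
\([2\cos(\theta_\ell+h/2),\,2\cos\theta_\ell]\), whose length exceeds
\(\eta/23\).
We have \(t_0<t_1<\dotsb<t_L\) and \(1<t_L\leq\sqrt2\).
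The \emph{slices} are the intervals \((t_\ell,t_{\ell+1})\) for
\(0\leq\ell<L\).
Every eigenvalue in slice \(\ell\) has its angle within \(h\) of
\(\theta_\ell\).

Let \(T_k\) be the Chebyshev polynomial of the first kind of degree \(k\).

\begin{lemma}
\label{lem:filter}
There are an integer \(d=O(\eta^{-1}\log(1/\tau))\) and real numbers \(a_k\),
\(a_k'=O(1)\) such that the polynomials
\begin{equation}
\label{eq:filters}
f_\ell(x)=\sum_{k=0}^{d}a_k\cos(k\theta_\ell)\,T_k(x/2),\qquad
w_\ell(x)=\sum_{k=0}^{2d}a_k'\cos(k\theta_\ell)\,T_k(x/2)
\end{equation}
have the following properties for \(0\leq\ell<L\) and \(x\in[-1,1]\) with
angle \(\theta\):
\begin{enumerate}
\item[\textup{(i)}] \(|f_\ell(x)-1|\leq\tau\) if
\(|\theta-\theta_\ell|\leq h\);
\item[\textup{(ii)}] \(|f_\ell(x)|\leq\tau\) if
\(|\theta-\theta_\ell|\geq2h\);
\item[\textup{(iii)}] \(|f_\ell(x)|\leq2\) and
\(|w_\ell(x)-f_\ell(x)^2|\leq2\tau\).
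\end{enumerate}
\end{lemma}
\begin{proof}
Let \(u=\log(8/\tau)\), \(\alpha=h/\sqrt{8u}\), and \(d=\lceil4u/h\rceil\).
Define
\[
g(y)=\sum_{|k|\leq d}\frac{\sin(3kh/2)}{\pi k}\,
e^{-\alpha^2k^2/2}\,e^{\mi ky},
\]
where the term with \(k=0\) is \(3h/(2\pi)\).
The untruncated series is the probability that \(y+\alpha\zeta\) lies in
\([-3h/2,3h/2]+2\pi\mathbb Z\), for a standard normal variable \(\zeta\).
The event \(\alpha|\zeta|\geq h/2\) has probability at most
\(2e^{-u}=\tau/4\).
Since \(\alpha^2d^2\geq2u\), the truncation error is at most
\[
\frac2\pi\int_d^\infty e^{-\alpha^2z^2/2}\,\frac{\mathrm dz}{z}
\leq\frac{e^{-u}}{\pi u}\leq\frac\tau4.
\]
Thus \(|g|\leq1+\tau/2\) everywhere, \(|g-1|\leq\tau/2\) on \([-h,h]\), and
\(|g|\leq\tau/2\) at distance at least \(2h\) from \(2\pi\mathbb Z\).

Now set
\[
f_\ell(2\cos\theta)=g(\theta-\theta_\ell)+g(\theta+\theta_\ell),\qquad
w_\ell(2\cos\theta)=g(\theta-\theta_\ell)^2+g(\theta+\theta_\ell)^2.
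\]
These have the form~\eqref{eq:filters} because \(g\) and \(g^2\) are real,
even, bounded trigonometric polynomials.
For \(x\in[-1,1]\) we have \(\theta+\theta_\ell\in[7\pi/12,7\pi/6]\), and so
\(|g(\theta+\theta_\ell)|\leq\tau/2\).
The three properties follow.
\end{proof}

Each \(\theta_\ell\) is a multiple of \(2\pi/P\), so \(\cos(k\theta_\ell)\)
depends only on \(k\) modulo \(P\).
Consequently the matrix \([\cos(k\theta_\ell)]\), with \(0\leq\ell<L\) and
\(0\leq k\leq2d\), and its transpose can be applied to a vector in
\(\Ot(1/\eta)\) operations by a fast Fourier transform (FFT).
The numbers \(a_k\) and \(a_k'\) are computed within the same bound.

\subsection{Solving one slice from moments}
\label{subsec:slice}
The range of \(f_\ell(H)G\) nearly contains the eigenvectors of slice
\(\ell\).
Orthogonalizing this tall block would be too expensive, so we work with three
small moment matrices.
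They are numerically singular, and an ordinary Rayleigh--Ritz step could
create spurious interior eigenvalues.
Algorithm~\ref{alg:slice} deals with the first difficulty by regularization
(compare the thresholding analyzed in~\cite{ELN2022}), and with the second by
folding the spectrum as in~\cite{WZ1994}.

\begin{algorithm}[!tb]
\caption{Algorithm for one slice}
\label{alg:slice}
\begin{algorithmic}[1]
\REQUIRE Hermitian \(S_0\), \(S_1\), \(S_2\in\mathbb C^{s\times s}\) and an
interval \((t,t')\).
\ENSURE A coefficient matrix \(C\) and a real diagonal matrix
\(\hat\Lambda\).
\STATE Diagonalize \(S_0=V_0\Delta_0V_0\herm\), and set
\(R=V_0(\Delta_0+\nu^2I)^{-1/2}\).
\STATE Diagonalize \(F=R\herm\bigl((t+t')S_1-S_2-tt'S_0\bigr)R\).
Let \(Z\) consist of orthonormal eigenvectors for the eigenvalues above
\(\kappa^{-2}/2\).
\STATE Diagonalize \(Z\herm R\herm S_1RZ=V\hat\Lambda V\herm\), and set
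\(C=RZV\).
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:slice}
Let \(0\leq t<t'\leq2\), with \(t\) and \(t'\) at distance at least
\(1/\kappa\) from the spectrum of \(M\).
Let the \(k\) columns of \(U\) be an orthonormal basis of the spectral
subspace of \(M\) for \((t,t')\).
Suppose that matrices \(\Psi\in\mathbb C^{2n\times s}\) and \(C_*\) satisfy
\begin{equation}
\label{eq:slice-hyp}
\|\Psi C_*-U\|\leq\nu,\qquad \|C_*\|\leq\kappa,\qquad
\|S_j-\Psi\herm M^j\Psi\|\leq\nu^3\quad(j=0,1,2).
\end{equation}
Then the output \(C\) of Algorithm~\ref{alg:slice} has exactly \(k\) columns
and \(\|C\|\leq2/\nu\).
Moreover, the same subspace has an orthonormal basis \(\tilde U\) with
\[
\Psi C=\tilde U+O(\kappa^3\nu),\qquad
\hat\Lambda=\tilde U\herm M\tilde U+O(\kappa^3\nu).
\]
\end{lemma}
\begin{proof}
Since \(S_0\succeq-\nu^3I\), we have \(\|R\|\leq2/\nu\), which gives the bound
on \(C\).
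It also gives
\begin{equation}
\label{eq:Gamma}
\Gamma:=R\herm(\Psi\herm\Psi+\nu^2I)R=I+O(\nu).
\end{equation}
Put \(Q=\Psi R\Gamma^{-1/2}\).
Then
\[
QQ\herm=\Psi(\Psi\herm\Psi+\nu^2I)^{-1}\Psi\herm
=I-\nu^2(\Psi\Psi\herm+\nu^2I)^{-1}.
\]
Hence \(\|Q\|\leq1\), \(\Psi R=Q+O(\nu)\), and
\(\|(I-QQ\herm)\Psi\|\leq\nu/2\).
By~\eqref{eq:slice-hyp}, \(\|(I-QQ\herm)U\|\leq\kappa\nu/2+\nu\).
The matrix \(Z_0=Q\herm U\) therefore satisfies
\begin{equation}
\label{eq:Z0}
QZ_0=U+O(\kappa\nu),\qquad Z_0\herm Z_0=I_k+O(\kappa\nu).
\end{equation}

Let \(q(x)=(x-t)(t'-x)\) and \(K=U\herm MU\).
Then \(F=Q\herm q(M)Q+O(\nu)\) and \(q(K)\succeq\kappa^{-2}I\).
From~\eqref{eq:Z0} and \(q(M)U=Uq(K)\) we obtain
\begin{equation}
\label{eq:FZ0}
FZ_0=Z_0\,q(K)+O(\kappa\nu).
\end{equation}
The matrix \(q(M)\) has exactly \(k\) positive eigenvalues, so
\(Q\herm q(M)Q\) has at most \(k\).
Thus all eigenvalues of \(F\) other than the \(k\) largest are at most
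\(O(\nu)\leq\kappa^{-2}/4\).
By~\eqref{eq:Z0}, \eqref{eq:FZ0}, and the min--max principle, the \(k\)
largest are at least \(3\kappa^{-2}/4\).
Hence \(Z\) has \(k\) columns.

Let \(Z_\perp\) and \(\Delta_\perp\) contain the other eigenvectors and
eigenvalues of \(F\).
Equation~\eqref{eq:FZ0} yields
\[
\Delta_\perp(Z_\perp\herm Z_0)-(Z_\perp\herm Z_0)\,q(K)=O(\kappa\nu).
\]
Here \(\Delta_\perp\preceq\kappa^{-2}I/4\) and \(q(K)\succeq\kappa^{-2}I\), so
\(Z_\perp\herm Z_0=O(\kappa^3\nu)\).
In view of~\eqref{eq:Z0}, the square matrix \(Z\herm Z_0\) is within
\(O(\kappa^3\nu)\) of a unitary matrix.
It follows that \(Z=Z_0V_1+O(\kappa^3\nu)\) for some unitary \(V_1\).
With \(\tilde U=UV_1V\), we conclude that
\[
\Psi C=QZV+O(\nu)=\tilde U+O(\kappa^3\nu).
\]
Finally, \(\hat\Lambda=C\herm S_1C=(\Psi C)\herm M(\Psi C)+O(\nu)\), which
gives the second estimate.
\end{proof}

\subsection{Computing all eigenvectors}
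\label{subsec:all}
Let \(C_\ell\) be the coefficient matrix of slice \(\ell\).
Up to scaling, the desired eigenvectors are the columns of the matrices
\(f_\ell(H)GC_\ell\).
Multiplying each \(f_\ell(H)G\) by \(C_\ell\) would take about \(n^2r\)
operations in total.
We avoid these products as follows.

Pad every \(C_\ell\) with zeros to \(r\) columns, and add up the blocks of
every third slice.
By~\eqref{eq:filters}, for \(i=0\), \(1\), \(2\),
\begin{equation}
\label{eq:multiplex}
\Phi_i:=\sum_{\ell\equiv i}f_\ell(H)GC_\ell
=\sum_{k=0}^dT_k(H/2)\,GD_{ik},
\qquad
D_{ik}=a_k\sum_{\ell\equiv i}\cos(k\theta_\ell)\,C_\ell,
\end{equation}
where the congruences are modulo \(3\).
On the right-hand side, the small dense matrices multiply only the
\emph{sparse} matrix \(G\).
The sum over \(k\) takes one run of Clenshaw's recurrence.
Each column of \(\Phi_i\) is now a sum of approximate eigenvectors, at most
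one from each of a family of well separated slices.
Applying \(f_\ell(H)\) retains the one from slice \(\ell\).
A single Chebyshev recurrence started at \(\Phi_i\), followed by FFTs, does
this for all \(\ell\) at once.
Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[!tb]
\caption{Algorithm for all eigenpairs of a definite Bethe--Salpeter
Hamiltonian}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A routine for products with \(\Omega\), and the numbers \(\gamma\),
\(r\), \(\eta\), \(\varepsilon\).
\ENSURE A structured \(\varepsilon\)-diagonalization
\((\hat\Lambda,\hat X_+)\) of \(H\).
\STATE Draw \(G\) and \(t_1\), \(\dotsc\), \(t_L\).
\STATE Generate \(T_k(H/2)G\) for \(k\leq2d\) by the three-term recurrence.
Record \(G\trans\Omega H^jT_k(H/2)G\) for \(j=0\), \(1\), \(2\).
\label{step:sweep1}
\STATE Form \(S_{\ell j}=G\trans\Omega H^jw_\ell(H)G\) for all \(\ell\) and
\(j\) by FFTs.
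\label{step:moments}
\STATE For each \(\ell\), apply Algorithm~\ref{alg:slice} to \(S_{\ell0}\),
\(S_{\ell1}\), \(S_{\ell2}\) and \((t_\ell,t_{\ell+1})\).
Obtain \(\hat\Lambda_\ell\) and \(C_\ell\) with \(k_\ell\) columns, and pad
\(C_\ell\) with zeros to \(r\) columns.
\label{step:slices}
\STATE Form the matrices \(D_{ik}\) in~\eqref{eq:multiplex} by FFTs, and
\(\Phi_0\), \(\Phi_1\), \(\Phi_2\) by Clenshaw's recurrence.
\label{step:sweep2}
\STATE Generate \(T_k(H/2)\Phi_i\) for \(k\leq d\), and form
\(f_\ell(H)\Phi_i\) for all \(\ell\equiv i\pmod3\) by FFTs.
Let \(W_\ell\) be the first \(k_\ell\) columns of this matrix.
\label{step:sweep3}
\STATE Set \(\hat\Lambda=\diag\set{\hat\Lambda_0,\dotsc,\hat\Lambda_{L-1}}\)
and \(\hat X_+=[W_0,\dotsc,W_{L-1}]\,\hat\Lambda^{1/2}\).
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let \(\gamma I\preceq\Omega\preceq I\) with \(\gamma>0\), let products with
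\(\Omega\) have cost \(m\), and let \(H\) be \((r,\eta)\)-regular with
\(r\leq n\) and \(\eta\leq1\).
Given \(\gamma\), \(r\), \(\eta\), and \(0<\varepsilon\leq1\),
Algorithm~\ref{alg:main} computes a structured
\(\varepsilon\)-diagonalization of \(H\) with probability at least \(1-1/n\).
It uses \(\Ot(r/\eta)\) products of \(\Omega\) with vectors, and
\[
\Ot\Bigl(\frac r\eta\,\bigl(m+r^{\omega-1}\bigr)\Bigr)
\]
bit operations in total, where \(\Ot\) hides a fixed power of
\(\log(n/(\gamma\eta\varepsilon))\).
The matrix \(\tilde X_+\) in~\eqref{eq:goal} can be chosen to have the same
range as \(X_+\).
\end{theorem}
\begin{proof}
We first assume exact arithmetic, and account for rounding afterwards.

\emph{The random choices.}
The point \(t_0\) has distance at least \(\gamma\geq1/\kappa\) from the
spectrum.
The probability that some other \(t_\ell\) lies within \(1/\kappa\) of one of
the \(2n\) eigenvalues is at most
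\[
\frac{13}{\eta}\cdot\frac{4n}{\kappa}\cdot\frac{23}{\eta}\leq\frac1{3n}.
\]
Let \(U_\ell'\) consist of orthonormal eigenvectors of \(M\) for all
eigenvalues whose angles satisfy \(|\theta-\theta_\ell|<2h\).
These eigenvalues lie in an interval of length \(8h\leq\eta\).
At most \(r\) of them are positive and at most \(r\) are negative.
We apply Lemma~\ref{lem:embedding} to the ranges of the matrices
\(\Omega^{1/2}U_\ell'\).
Except with probability \(L/\kappa\leq1/(3n)\),
\begin{equation}
\label{eq:embedded}
\|G\trans\Omega^{1/2}U_\ell'\,y\|\geq\tfrac12\sqrt\gamma\,\|y\|
\qquad\text{for all \(y\) and all \(\ell\)}.
\end{equation}
From now on we assume that neither exceptional event occurs.

\emph{The slices.}
Let \(U_\ell\) consist of orthonormal eigenvectors of \(M\) for slice
\(\ell\), and put \(\Psi_\ell=f_\ell(M)\Omega^{1/2}G\).
By~\eqref{eq:embedded}, the matrix \((U_\ell')\herm\Omega^{1/2}G\) has a right
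inverse of norm at most \(2/\sqrt\gamma\leq\sqrt\kappa\).
Hence there is a matrix \(C_*\) with \(\|C_*\|\leq\sqrt\kappa\) and
\((U_\ell')\herm(\Omega^{1/2}GC_*-U_\ell)=0\).
Parts (i) and (ii) of Lemma~\ref{lem:filter} give
\[
\Psi_\ell C_*-U_\ell
=f_\ell(M)(\Omega^{1/2}GC_*-U_\ell)+(f_\ell(M)-I)U_\ell=O(\kappa\tau).
\]
By~\eqref{eq:M} and part (iii),
\[
S_{\ell j}=G\trans\Omega^{1/2}M^jw_\ell(M)\Omega^{1/2}G
=\Psi_\ell\herm M^j\Psi_\ell+O(\kappa\tau).
\]
By~\eqref{eq:parameters}, both errors are at most \(\nu^3/2\), so
Lemma~\ref{lem:slice} applies.
Thus \(k_\ell\) is the number of eigenvalues in slice \(\ell\).
In particular, \(k_\ell\leq r\) and \(\sum_\ell k_\ell=n\).
For the padded \(C_\ell\) and an orthonormal basis \(\tilde U_\ell\) of the
range of \(U_\ell\), we have
\begin{equation}
\label{eq:slices-done}
\Psi_\ell C_\ell=[\tilde U_\ell,\,0]+O(\kappa^3\nu),\qquad
\hat\Lambda_\ell=\tilde U_\ell\herm M\tilde U_\ell+O(\kappa^3\nu).
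\end{equation}

\emph{Separating the sums.}
Equations~\eqref{eq:multiplex} and~\eqref{eq:slices-done} give
\[
\Omega^{1/2}\Phi_i=\sum_{\ell'\equiv i}\Psi_{\ell'}C_{\ell'}
=\sum_{\ell'\equiv i}[\tilde U_{\ell'},\,0]+O(L\kappa^3\nu).
\]
Let \(\ell\equiv i\).
If \(\ell'\equiv i\) and \(\ell'\neq\ell\), then
\(|\theta_{\ell'}-\theta_\ell|\geq3h\), so the angles in slice \(\ell'\) have
distance at least \(2h\) from \(\theta_\ell\).
Lemma~\ref{lem:filter} yields \(\|f_\ell(M)\tilde U_{\ell'}\|\leq\tau\), as
well as \(\|f_\ell(M)\tilde U_\ell-\tilde U_\ell\|\leq\tau\) and
\(\|f_\ell(M)\|\leq2\).
Therefore \(\Omega^{1/2}W_\ell=\tilde U_\ell+O(L\kappa^3\nu)\).

Put \(W=[W_0,\dotsc,W_{L-1}]\),
\(\tilde U=[\tilde U_0,\dotsc,\tilde U_{L-1}]\), and
\(K=\tilde U\herm M\tilde U\).
The columns of \(\tilde U\) are an orthonormal basis of the positive spectral
subspace of \(M\).
The matrix \(K\) is block diagonal and has eigenvalues \(\lambda_1\),
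\(\dotsc\), \(\lambda_n\).
Since \(L^2\leq\kappa\),
\begin{equation}
\label{eq:global}
\Omega^{1/2}W=\tilde U+O(\kappa^4\nu),\qquad
\hat\Lambda=K+O(\kappa^3\nu).
\end{equation}
By Weyl's inequality, the sorted entries of \(\hat\Lambda\) are positive and
lie within \(\varepsilon\) of those of \(\Lambda\).

\emph{The structured backward error.}
Define \(\tilde X_+=\Omega^{-1/2}\tilde UK^{1/2}\).
Then \(\|\tilde X_+\|\leq\gamma^{-1/2}\), and by~\eqref{eq:M},
\[
H\tilde X_+=\tilde X_+K,\qquad
\tilde X_+\herm\Sigma\tilde X_+
=K^{1/2}\tilde U\herm M^{-1}\tilde UK^{1/2}=I_n.
\]
As \(K\succeq\gamma I\), we have
\(\|\hat\Lambda^{1/2}-K^{1/2}\|\leq\gamma^{-1/2}\|\hat\Lambda-K\|\).
Together with~\eqref{eq:global}, this shows that
\(\|\hat X_+-\tilde X_+\|=O(\kappa^5\nu)\leq\varepsilon\).

The matrices \(\tilde X_+\) and \(X_+\) are \(\Sigma\)-orthonormal bases of
the same subspace.
Hence \(\tilde X_+=X_+V\) for a unitary \(V\), and \(K=V\herm\Lambda V\).
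Set
\[
\tilde X=X\diag\set{V,\conj V},\qquad
\tilde Y=\Sigma\tilde X\Sigma,\qquad
\tilde H=\tilde X\diag\set{\hat\Lambda,-\hat\Lambda}\tilde X^{-1}.
\]
Then \(\tilde X^{-1}=\tilde Y\herm\), and
\(\Sigma\tilde H=\tilde Y\diag\set{\hat\Lambda,\hat\Lambda}\tilde Y\herm\) is
Hermitian positive definite.
Each of its three factors has the block pattern
\(\bigl[\begin{smallmatrix} E & F \\ \conj F & \conj E
\end{smallmatrix}\bigr]\), and products preserve this pattern.
Thus \(\tilde H\) is a definite Bethe--Salpeter Hamiltonian, and
\(\tilde H\tilde X_+=\tilde X_+\hat\Lambda\).
Since \(H=\tilde X\diag\set{K,-\conj K}\tilde X^{-1}\) and
\(\|\tilde X\|\,\|\tilde X^{-1}\|=\|\tilde X\|^2\leq2/\gamma\), we get
\(\|\tilde H-H\|\leq2\|\hat\Lambda-K\|/\gamma\leq\varepsilon\).
This proves~\eqref{eq:goal}.

\emph{Rounding errors.}
Apart from their first or last step, the Chebyshev and Clenshaw recurrences
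have the form \(Y_{k+1}=HY_k-Y_{k-1}+F_k\), with a given term \(F_k\).
Anything introduced at one step, whether data or error, reaches a later step
multiplied by a Chebyshev polynomial of the second kind in \(H/2\).
On the spectrum these polynomials are bounded by \(1/\sin\theta\leq2\).
By~\eqref{eq:M}, the corresponding matrices have norm at most
\(2/\sqrt\gamma\).
The FFTs and the products with \(G\) amplify by factors \(\kappa^{O(1)}\), and
\(\|C_\ell\|\leq2/\nu\).
Hence all intermediate quantities have norm \(\kappa^{O(1)}\).
Fixed point arithmetic with \(O(\log\kappa)\) bits therefore performs
steps~\ref{step:sweep1}, \ref{step:moments}, \ref{step:sweep2},
and~\ref{step:sweep3}, and the final scaling, with errors at most \(\tau\).
The bounds above absorb such errors.
We replace each computed \(S_{\ell j}\) by its Hermitian part.

In Algorithm~\ref{alg:slice} we use Lemma~\ref{lem:dense} with
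\(\beta=\kappa^{-O(1)}\).
Each computed eigenvector matrix is then within \(\nu^3\) of a unitary matrix
that exactly diagonalizes a Hermitian matrix within \(\nu^3\) of the intended
one.
We form the remaining products, and read \(t_\ell\), accurately enough to add
errors of at most \(\nu^3\).
These errors change \(R\) and \(C\) by \(O(\nu^2)\) relative to the exact
formulas for the perturbed matrices.
As \(\|\Psi_\ell\|=O(\sqrt\kappa)\), the relation~\eqref{eq:Gamma} remains
valid, and the other relations in the proof of Lemma~\ref{lem:slice} change
only by \(O(\nu)\).
The \(3L\) small diagonalizations all succeed except with probability
\(3L/\kappa^2\leq1/(3n)\).
The total failure probability is at most \(1/n\).

\emph{Cost.}
We have \(d\), \(L=\Ot(1/\eta)\) and \(s=\Ot(r)\).
The recurrences apply \(\Omega\) to \(O(d(s+r))=\Ot(r/\eta)\) vectors.
Each of the \(O(d)\) products with \(G\) or \(G\trans\) costs \(\Ot(nr)\),
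because \(G\) has \(\Ot(n)\) nonzero entries.
There are \(\Ot(r^2+nr)\) FFTs, each of cost \(\Ot(1/\eta)\).
Since \(r\leq n\leq m\), these steps cost \(\Ot(mr/\eta)\) in total.
Step~\ref{step:slices} costs \(\Ot(Ls^\omega)=\Ot(r^\omega/\eta)\).
A run that exceeds these bounds, or produces some \(k_\ell>r\), is stopped and
counted as a failure.
\end{proof}

With \(\omega=3\), \(\eta=n^{-1/2}\), and \(r=\Ot(\sqrt n)\), the cost in
Theorem~\ref{thm:main} is \(\Ot(mn)\), as claimed in the introduction.

\subsection{Parallel implementations}
\label{subsec:parallel}
Two features of Algorithm~\ref{alg:main} matter on large machines.
\begin{enumerate}
\item The recurrences consist of \(\Ot(1/\eta)\) consecutive block products,
and the columns of a block do not interact.
The FFTs for different entries are independent, and so are the small problems
for different slices.
No vectors of length \(2n\) are ever orthogonalized against each other.
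For \(\eta=n^{-1/2}\) there are \(\Ot(\sqrt n)\) consecutive block products.
\item If only the exciton energies and the absorption spectrum are wanted, one
can stop after step~\ref{step:slices}.
Let \(x_j\) be the \(j\)th column of \(X_+\), and let \(d_r\) and \(d_l\) be
the dipole vectors.
The weight of \(\lambda_j\) in the absorption spectrum is
\((d_r\herm x_j)(x_j\herm\Sigma d_l)\); see~\cite{SJYDL2016}.
For \(z=d_r\) and \(z=\Sigma d_l\), record also the rows
\(z\herm T_k(H/2)G\) in step~\ref{step:sweep1}.
FFTs and small products then give
\(z\herm f_\ell(H)GC_\ell\hat\Lambda_\ell^{1/2}\), with \(C_\ell\) unpadded.
By~\eqref{eq:slices-done}, these rows approximate \(z\herm\tilde X_+\) within
\(\varepsilon\|z\|\).
Apart from the workspace of the product routine and of the small eigensolver,
this variant stores only \(\Ot(nr+r^2/\eta)\) numbers.
For \(\eta=n^{-1/2}\) and \(r=\Ot(\sqrt n)\), that is
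\(\Ot(n^{3/2})=\Ot(n_e^3)\), whereas a dense solver stores of the order of
\(n_e^4\) numbers.
\end{enumerate}

\section{Applications to physical models}
\label{sec:models}
We now combine Theorem~\ref{thm:main} with the density bounds of
Section~\ref{sec:properties}.
In each statement, \(0<\varepsilon\leq1\), and \(\Ot\) hides powers of the
logarithms of \(n\) and of the reciprocals of the small parameters that occur.
The algorithm is given these parameters and the constants of the model.

\begin{theorem}
\label{thm:random}
Consider the model~\eqref{eq:random} with \(b\leq\sqrt n\).
Suppose that \(\gamma I\preceq\Omega\preceq I\) almost surely, with
\(\gamma>0\), and that products with \(\Omega\) have cost \(m\).
With probability at least \(1-2/n\), Algorithm~\ref{alg:main} computes a
structured \(\varepsilon\)-diagonalization of \(H\) in \(\Ot(mn/\sigma)\) bit
operations, using conventional matrix multiplication.
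\end{theorem}
\begin{proof}
Take \(\eta\) and \(r\) from Theorem~\ref{thm:wegner}, with \(r\) rounded down
and capped at \(n\).
Then \(r/\eta=\Ot(n/\sigma)\) and \(r^2=\Ot(b^2)=\Ot(m)\).
Apply Theorem~\ref{thm:main} with \(\omega=3\).
\end{proof}

The accuracy \(\varepsilon\) is independent of the disorder strength
\(\sigma\), so the given random Hamiltonian is diagonalized to as many digits
as desired.

To express the cost in terms of \(n_e\), let \(n_v\) and \(n_c\) be
proportional to \(n_e\).
Suppose first that the orbitals are \emph{localized}, in the sense that each
one overlaps \(O(1)\) others and the single-particle Hamiltonian has \(O(1)\)
entries per row.
Each interaction term in \(A\) or \(B\) is an integral of the bare or screened
potential against two products of two orbitals.
Only \(O(n_e)\) such products are nonzero.
Hence \(A\) and \(B\) have \(O(n_e^2)\) nonzero entries, however long the
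range of the potential.
The cost in Theorem~\ref{thm:random} is then \(\Ot(n_e^4/\sigma)\), while
\(X_+\) has of the order of \(n_e^4\) entries.

For general orbitals, the density fitting representation of~\cite{Hu2018}
reduces a product with \(\Omega\) to a fixed number of ordinary and entrywise
products of matrices of order \(O(n_e)\).
If these matrices have polynomially bounded norms, then
\(m=O(n_e^\omega)\), and the cost is \(\Ot(n_e^{2+\omega}/\sigma)\).

When the input has no randomness, the algorithm can supply it.

\begin{theorem}
\label{thm:worst}
Let \(0\preceq\Omega\preceq I\), let products with \(\Omega\) have cost \(m\),
and let \(0<\delta\leq1\).
Fix a partition of the indices into groups of size at most \(\sqrt n\).
With probability at least \(1-2/n\), one can compute in \(\Ot(mn/\delta)\) bit
operations a structured \(\varepsilon\)-diagonalization of a Hamiltonian with
blocks
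\[
A+\sum_c\xi_cP_c\quad\text{and}\quad B,\qquad 0<\xi_c\leq\delta.
\]
In particular, the structured backward error with respect to \(H\) is at most
\(\delta+\varepsilon\).
\end{theorem}
\begin{proof}
Draw the \(\xi_c\) independently and uniformly from \([\delta/2,\delta]\),
generating their bits as they are needed.
One half of the perturbed matrix satisfies the assumptions of
Theorem~\ref{thm:random} with \(\gamma=\sigma=\delta/4\).
Apply that theorem with accuracy \(\varepsilon/2\), and double the computed
eigenvalues.
\end{proof}

With the grouping of Section~\ref{subsec:random}, the perturbation of size
\(\delta\) changes only single-particle energies.
It leaves the interaction kernel untouched.

\begin{theorem}
\label{thm:crystal-cost}
Let \(H\) satisfy \textup{(C1)--(C3)} and
\(\gamma I\preceq\Omega\preceq I\) with \(\gamma>0\).
With probability at least \(1-1/n\), Algorithm~\ref{alg:main} computes a
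structured \(\varepsilon\)-diagonalization of \(H\).
For \(D=2\) the cost is \(\Ot(n^2)\) bit operations, using conventional matrix
multiplication.
For \(D=3\) the cost is \(\Ot(n^2+n^{(2\omega+1)/3})\).
\end{theorem}
\begin{proof}
Condition (C1) gives \(m=O(n)\).
By Theorem~\ref{thm:crystal}, we may take \(\eta=1/N\) and
\(r=\Ot(n^{1-1/D})\), so that \(r/\eta=\Ot(n)\).
Now apply Theorem~\ref{thm:main}.
\end{proof}

In three dimensions the cost is \(\Ot(n^{7/3})\) with conventional
multiplication.
It is \(\Ot(n^2)\) for any \(\omega\leq5/2\), a value that has long been
available~\cite{CW1990}.

Finally, the results include the Tamm--Dancoff approximation \(B=0\), and with
it the ordinary Hermitian eigenvalue problem.
Given a Hermitian \(A'\) with \(\|A'\|\leq1\), take \(A=(A'+2I)/3\) and
\(B=0\).
By the last statement of Theorem~\ref{thm:main}, the lower half of
\(\tilde X_+\) vanishes and its upper half is unitary.
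Suppose that \(A'\) has at most \(m\) nonzero entries, where \(m\geq n\).
If every interval of length \(n^{-1/2}\) contains \(\Ot(\sqrt n)\) of its
eigenvalues, then \(A'\) can be diagonalized to any inverse polynomial
accuracy in \(\Ot(mn)\) bit operations.
Without this assumption, Theorem~\ref{thm:worst} gives backward error
\(\delta\) in \(\Ot(mn/\delta)\) bit operations.

\section{Conclusions}
\label{sec:conclusions}
All eigenpairs of a definite Bethe--Salpeter Hamiltonian can be computed, with
their structure intact, for the price of \(\Ot(n)\) matrix--vector products
whenever the spectral density is bounded at resolution \(n^{-1/2}\).
We proved density bounds of this kind, up to logarithmic factors, for random
single-particle energies of fixed strength and for a two-dimensional crystal
model.
With localized orbitals and such random energies, the cost falls from
\(O(n_e^6)\) to \(\Ot(n_e^4)\), which is essentially the size of the
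eigenvector matrix.

These bounds are asymptotic, and we have not implemented the algorithm.
The tolerances in~\eqref{eq:parameters} were chosen to keep the proofs short,
and would need tuning in practice.
It remains open whether the cost \(\Ot(mn)\) can be reached at inverse
polynomial accuracy for arbitrarily clustered spectra, and whether it can be
reached for indefinite problems.

\end{document}
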